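\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\title{Sampled linear value-at-risk constraints:\\ the optimal growth exponent of exact difference-of-convex penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chance constraint given by $n$ convex scenarios can be written as a bilevel problem with a convex lower level, and then penalized exactly by a difference of convex functions. In the known constructions, the Lipschitz constant of the concave part grows at least linearly in $n$. We determine how far a change of formulation can reduce it. We consider a linear value-at-risk constraint on a box in fixed dimension $d\ge2$, sampled independently from a positive smooth density with exponential decay. The penalty must be exact for all convex $1$-Lipschitz objectives, and its concave part may depend only on the decision variable. We prove that the smallest Lipschitz constant is
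\[
n^{1-\frac{1}{3(d-1)}+o(1)}\qquad\text{in probability.}
\]
The best error-bound constant of a normalized, jointly convex lower level has the opposite exponent. Both bounds rely on the Monge--Amp\`ere operator. The upper bound is an existence result.
\end{abstract}

\section{Introduction}

A chance constraint asks that a random inequality hold with a prescribed probability $p$; the monograph \cite{Prekopa} covers the theory and its applications. When the uncertainty is known through a sample $\xi_1,\dots,\xi_n$, the problem to solve is
\begin{equation}\label{eq:pb}
\min_{x\in\X}\ f(x)\qquad\text{s.t.}\qquad \tfrac1n\,\#\{i:\ g(x,\xi_i)\le0\}\ \ge\ p .
\end{equation}
For $f$ and $g$ convex in $x$, Laguel, Malick and van Ackooij \cite{LMA} rewrite the constraint as
\begin{equation}\label{eq:bilevel}
\eta\le0,\qquad \eta\in S(x)=\argmin_{s\in\R}G(x,s),
\end{equation}
where $G$ is the jointly convex function of \cite{RU}, whose smallest minimizer is the $p$-quantile of the values $g(x,\xi_i)$. Their main estimate \cite[Th.~4]{LMA} is a uniform parametric error bound in the sense of \cite{YZZ}:
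\begin{equation}\label{eq:eb}
G(x,\eta)-V(x)\ \ge\ \delta\, d_{S(x)}(\eta),\qquad\text{where } V(x)=\min_sG(x,s).
\end{equation}
It leads to the difference-of-convex (DC) objective $f+\mu\max(\eta,0)+\lambda G-\lambda V$ with $\lambda>\mu/\delta$. Their constant $\delta$ is at most $1/(n(1-p))$, and they show that the bound is lost for continuous distributions. The penalty is therefore a difference of two functions whose slopes grow like $n$. Is this factor due to the choice of $G$, or to the constraint itself?

The other exact DC formulations that we know carry the same factor. They write the quantile as a difference of two sums of order statistics \cite{Wozabal,WJKB}, and the exact penalty theory of this decomposition is developed in \cite{LJJ}. Penalty parameters independent of $n$ are obtained in \cite{CLP}, but only after the indicator function is replaced by a continuous approximation. In a more geometric direction, \cite{BGH} studies DC decompositions with the fewest pieces of a given piecewise linear function, such as the median, and \cite{PZ} studies which sets have a DC distance function. We know of no lower bound covering all exact DC penalties of \eqref{eq:pb}, and of no construction with sublinear growth.

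We answer the question for linear constraints in value-at-risk form, $g(x,\xi)=a^\top u+b-t$ with $x=(u,t)\in\R^d$ and $\xi=(a,b)$. The dimension $d\ge2$ is fixed, and the sample is i.i.d.\ from a density satisfying \eqref{eq:density} below, for instance a Gaussian one. We consider penalties that are exact for all convex $1$-Lipschitz objectives and whose concave part depends only on $x$. Since $\lambda$ changes when $G$ is rescaled, we measure a penalty by the Lipschitz constant of its concave part. Theorem~\ref{th:main} shows that the optimal growth exponent is
\begin{equation}\label{eq:gamma}
\gamma=1-\frac1{3(d-1)} .
\end{equation}
This is $2/3$ in the plane, $5/6$ for $d=3$ and $8/9$ for $d=4$. So the factor $n$ of \cite{LMA} can be reduced by a power of $n$ in every fixed dimension, even within the form \eqref{eq:bilevel}, but no exponent smaller than $1$ works in all dimensions. The lower bound holds even when the true chance constraint is convex, in which case no concave part is needed before sampling.

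Several of our tools are classical: the Aleksandrov--Bakelman--Pucci argument \cite[Sec.~9.1]{GT}, the solvability of the Monge--Amp\`ere equation \cite{CNS}, and the scale $n^{-1/3}$ of cube root asymptotics \cite{KP}. Convex functions with prescribed singular behaviour are built by iterated local modifications in \cite{Mooney,DT}, and sparsity of a set along all lines is used in \cite{Cohen} to build plurisubharmonic functions. The step specific to our upper bound is an iteration that increases the determinant of a Hessian while keeping a cap on its largest eigenvalue.

Section~\ref{sec:setting} states the result and the properties of the sample that we use. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs a lower level with the matching exponent. The probabilistic estimates are proved in Appendix~\ref{app}.

\section{Sampled chance constraints and the size of their reformulations}\label{sec:setting}

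This section defines the two quantities that we estimate and states the main theorem. Our notation is close to that of \cite{LMA}.

\subsection{Basics: distribution, quantiles and feasible set}

Fix $d\ge2$ and $p\in(0,1)$, and set $m=d-1$. Write $x=(u,t)$ and $\xi=(a,b)$, both in $\R^m\times\R$, and let $g(x,\xi)=a^\top u+b-t$. We assume that $\xi$ has a $C^1$ density $\rho$ such that, for some constant $C_0$,
\begin{equation}\label{eq:density}
\rho>0\qquad\text{and}\qquad \rho(a,b)+|\partial_b\rho(a,b)|\le C_0\,e^{-|a|/C_0}.
\end{equation}
Nondegenerate Gaussian densities and their finite mixtures qualify. By dominated convergence, the function $F(x)=\Pb[g(x,\xi)\le0]$ is $C^2$ with $\partial_tF>0$. Hence the $p$-quantile $q(u)$ of $a^\top u+b$ is a $C^2$ function of $u$.

Let $\xi_i=(a_i,b_i)$ be independent copies of $\xi$, and let $k=\lceil pn\rceil$. We denote by $q_n(u)$ the $k$-th smallest of the numbers $a_i^\top u+b_i$, $i\le n$. The sample quantile of $g(x,\cdot)$ is then $Q_n(x)=q_n(u)-t$. Take $U=[0,1]^m$ and $\X=U\times[-T,T]$ with $T>\max_U|q|$. The feasible set of \eqref{eq:pb} is
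\[
\Cn=\{x\in\X:\ Q_n(x)\le0\}.
\]

The letters $c,C$ denote positive constants that do not depend on $n$. They may depend on $d,p,\rho,T$ and on the parameter $\eps$ of the statements. We write $A\lesssim B$ for $A\le C(\log n)^CB$, and ``w.h.p.'' for ``with probability tending to one''. We always take $n$ large, and we set
\[
\ell=n^{-1/3}.
\]
By \eqref{eq:inv} in the appendix, $\max_U|q_n|\le T-c$ w.h.p. We work on this event, on which $d_{\Cn}\le\max(Q_n,0)$ in $\X$.

\subsection{Exact penalizations and lower levels}

An \emph{exact penalization} of $\Cn$ is a pair of convex functions $\Phi:\X\times\R^N\to\R\cup\{+\infty\}$ and $\psi:\X\to\R$, with $N\ge0$ arbitrary, such that
\begin{equation}\label{eq:exact}
\inf_{x\in\X,\ \eta\in\R^N}\ f(x)+\Phi(x,\eta)-\psi(x)\ =\ \min_{\Cn}f\qquad\text{for every convex $1$-Lipschitz $f$.}
\end{equation}
Its \emph{size} is the Lipschitz constant of $\psi$, and $L_n$ denotes the infimum of all sizes. The pair may depend on the sample in any way. Penalizing a jointly convex lower level through its value function produces a pair of this shape, whatever the number of lower-level variables. The next lemma removes these variables.

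\begin{lemma}\label{lem:reduce}
If $\Cn$ has an exact penalization of size at most $L$, there are convex functions $\varphi_1,\varphi_2:\R^d\to\R$, with $\varphi_2$ $L$-Lipschitz, such that
\[
\varphi_1-\varphi_2=0\ \text{ on }\Cn\qquad\text{and}\qquad \varphi_1-\varphi_2\ge d_{\Cn}\ \text{ on }\X .
\]
\end{lemma}

\begin{proof}
Set
\[
\varphi_1(x)=\inf_{x'\in\X,\,\eta}\ \Phi(x',\eta)+(L+1)|x-x'|,\qquad \varphi_2(x)=\inf_{x'\in\X}\ \psi(x')+L|x-x'| .
\]
Taking $f=0$ in \eqref{eq:exact} shows that $\Phi\ge\psi$ and that $\Phi$ is finite somewhere. So both functions are finite and convex, and $\varphi_2$ is an $L$-Lipschitz extension of $\psi$. For $x\in\X$, taking $f=|\cdot-x|$ gives
\[
\inf_{x',\eta}\ \Phi(x',\eta)-\psi(x')+|x-x'|=d_{\Cn}(x).
\]
As $|\psi(x)-\psi(x')|\le L|x-x'|$ and $\Phi\ge\psi$, we obtain $d_{\Cn}\le\varphi_1-\varphi_2\le(2L+1)d_{\Cn}$ on $\X$.
\end{proof}

To compare error bounds, we have to fix the scales of $G$ and of $s$. A \emph{normalized lower level} is a jointly convex function $G:\X\times\R\to\R$, $1$-Lipschitz in $x$, such that each $S(x)$ has a smallest element $s(x)$ and
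\begin{equation}\label{eq:norm}
|s(x)-Q_n(x)|\le\tfrac12|Q_n(x)|\qquad\text{for all }x\in\X.
\end{equation}
Then $s(x)$ and $Q_n(x)$ have the same sign, so \eqref{eq:bilevel} describes $\Cn$ exactly. The function used in \cite{LMA} is of this type after division by a factor that is bounded w.h.p. We denote by $\delta_n$ the supremum of the $\delta$ for which some normalized lower level satisfies \eqref{eq:eb} on $\X\times\R$.

\begin{theorem}\label{th:main}
Let $d\ge2$ and $p\in(0,1)$, assume \eqref{eq:density}, and let $\gamma$ be given by \eqref{eq:gamma}. For every $\eps>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\eps$,
\[
c\,n^{\gamma}\ \le\ L_n\ \le\ 2/\delta_n\ \le\ n^{\gamma+\eps}.
\]
\end{theorem}

\begin{proof}
The outer inequalities are Propositions~\ref{prop:lower} and~\ref{prop:upper}. For the middle one, let a normalized $G$ satisfy \eqref{eq:eb} with $\delta>0$. Following \cite{LMA}, set $\Phi=2\max(\eta,0)+2G/\delta$ and $\psi=2V/\delta$. The function $\psi$ is convex and $(2/\delta)$-Lipschitz. We have $\max(\eta,0)+d_{S(x)}(\eta)\ge\max(s(x),0)$, so
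\[
\min_\eta\ \Phi(x,\eta)-\psi(x)=2\max(s(x),0),
\]
the minimum being attained at $\eta=s(x)$. By \eqref{eq:norm}, this function vanishes on $\Cn$ and is at least $d_{\Cn}$. This implies \eqref{eq:exact}.
\end{proof}

\subsection{Shape of the sample quantile}

We use the sample only through the three lemmas below, proved in Appendix~\ref{app}. The first says that, at scale $\ell$, the function $q_n$ is on average as flat as a $C^2$ function. For $w\in U$, set
\[
A_w(u)=q_n(w)+\nabla q(w)^\top(u-w),\qquad \omega(w)=\max_{|u-w|\le3m\ell}|q_n(u)-A_w(u)| .
\]

\begin{lemma}\label{lem:flat}
There are events $\Omega_n$ with $\Pb[\Omega_n]\to1$ such that $\E[\omega(w)\mathbf 1_{\Omega_n}]\le C\ell^2$ for all $w\in U$.
\end{lemma}

The second says that $q_n$ is rough at scale $1/n$. Let $\beta=3+\max_U|\nabla q|$ and $\beta'=1+\sqrt m(\beta+2)$. We call $u\in U$ a \emph{peak} if
\begin{align}
q_n(u+v)&\le q_n(u)-\beta/n &&\text{whenever }|v|=1/n,\label{eq:peak1}\\
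q_n(u+v)&\ge q_n(u)-1/n-\beta'|v| &&\text{whenever }|v|\le1/n.\label{eq:peak2}
\end{align}

\begin{lemma}\label{lem:peaks}
There is $\theta>0$ such that, w.h.p., the set of peaks has volume at least $\theta$.
\end{lemma}

The third says that, between these two scales, $q_n$ obeys the bounds of a random walk along every line.

\begin{lemma}\label{lem:unif}
The following holds w.h.p.
\begin{enumerate}
\item[(a)] We have $\max_i|a_i|\lesssim1$, and each ball of radius $3/n$ centred in $\X$ meets $\lesssim1$ of the hyperplanes $\{g(\cdot,\xi_i)=0\}$.
\item[(b)] We can write $q_n=\bar q+Y$, where $\bar q$ is $C^2$ and, on $[-1,2]^m$,
\[
|\nabla\bar q|+|\nabla^2\bar q|\lesssim1,\qquad |Y|\lesssim\ell^2,\qquad |Y(u)-Y(u')|\lesssim\sqrt{|u-u'|/n}.
\]
\item[(c)] For every segment $\Sigma\subset[-1,2]^m$ of length $r$, every $y\in\R$ and every $h\ge\max(1/n,r^2)$, the set $\{u\in\Sigma:\ |Y(u)-y|\le h\}$ has length $\lesssim h\sqrt{nr}$.
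\end{enumerate}
\end{lemma}

\section{A lower bound for all exact penalizations}\label{sec:lower}

Here we prove the first inequality of Theorem~\ref{th:main}. We restrict the penalty to a piece of hyperplane of width $\ell$ that cuts off many peaks. Each of them uses a fixed volume of gradients of $\varphi_2$, while all these gradients lie in a ball of radius $O(L\ell)$.

\subsection{Analysis of the concave part}

We start with the Aleksandrov--Bakelman--Pucci estimate, in a form suited to DC functions.

\begin{lemma}\label{lem:abp}
Let $\phi_1,\phi_2$ be convex and $C^2$ on a closed ball $B\subset\R^l$ of radius $r$, and let $\pi=\phi_1-\phi_2$. Then, with $C$ depending only on $l$,
\[
\max_B\pi-\max_{\partial B}\pi\ \le\ C\,r\Big(\int_B\det\nabla^2\phi_2\Big)^{1/l}.
\]
\end{lemma}

\begin{proof}
Call $\alpha$ the left-hand side. If $|\zeta|<\alpha/(2r)$, the function $u\mapsto\pi(u)-\zeta^\top u$ attains its maximum over $B$ at an interior point. At that point $\nabla\pi=\zeta$ and $0\preceq-\nabla^2\pi\preceq\nabla^2\phi_2$, so $|\det\nabla^2\pi|\le\det\nabla^2\phi_2$. By the area formula, the ball of radius $\alpha/(2r)$ has volume at most $\int_B\det\nabla^2\phi_2$.
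\end{proof}

\subsection{Counting peaks along a hyperplane}

\begin{proposition}\label{prop:lower}
For every $\eps>0$ there is $c>0$ such that, for all large $n$, we have $L_n\ge cn^\gamma$ with probability at least $1-\eps/2$.
\end{proposition}

\begin{proof}
Tile $[\ell,\ell(\lfloor1/\ell\rfloor-1)]^m$ by cubes of side $\ell$, and let $W$ be the set of their centres. By Lemmas~\ref{lem:flat} and~\ref{lem:peaks} and Markov's inequality, the following holds with probability at least $1-\eps/2$: the peaks in these cubes have volume at least $\theta/2$, and $\sum_{w\in W}\omega(w)\le C\ell^{2-m}$. On this event, let $\varphi_1,\varphi_2$ and $L>0$ be as in Lemma~\ref{lem:reduce}.

\emph{Step 1: a cube on which $\varphi_2$ is almost affine.} With $e_1,\dots,e_m$ the coordinate vectors, define the discrete Laplacian
\[
\mathcal D\phi(w)=\sum_{j=1}^m\big(\phi(w+3m\ell e_j)+\phi(w-3m\ell e_j)-2\phi(w)\big).
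\]
Let $\phi^w(u)=\varphi_2(u,A_w(u))$ and $\phi^*(u)=\varphi_2(u,q_n(u))$, and set $\sigma(w)=\mathcal D\phi^w(w)$. Since $\phi^w$ is convex and $\varphi_2$ is $L$-Lipschitz,
\[
0\le\sigma(w)\le\mathcal D\phi^*(w)+2mL\,\omega(w).
\]
The sum of the $\mathcal D\phi^*(w)$ over $W$ telescopes. The remaining terms are $\phi^*(w')-\phi^*(w)$ with $w\in W$ and $w'=w\pm3m\ell e_j\notin W$. There are at most $C\ell^{1-m}$ of them, and each is at most $L(C\ell+\omega(w))$. Therefore
\[
\sum_{w\in W}\big(\omega(w)+\sigma(w)/L\big)\le C\ell^{2-m}.
\]
For a large enough constant $C'$, the cubes with $\omega(w)+\sigma(w)/L>C'\ell^2$ thus have total volume at most $\theta/4$. So we can fix a cube, of centre $w$, such that
\[
\omega(w)\le C\ell^2,\qquad\sigma(w)\le CL\ell^2,\qquad\text{and its peaks have volume at least }\theta\ell^m/4 .
\]
Subtract from $\phi^w$ a supporting affine function at $w$. The result is convex and nonnegative, and it is at most $\sigma(w)$ at each point $w\pm3m\ell e_j$. The convex hull of these points contains $w+[-3\ell,3\ell]^m$. On that set, $\phi^w$ is therefore within $CL\ell^2$ of an affine function.

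\emph{Step 2: a hyperplane cutting off many peaks.} On the chosen cube, the values of $q_n-A_w$ are covered by $Cn\ell^2$ intervals of length $1/n$. Hence there is $\tau$ with $|\tau|\le C\ell^2$ such that the peaks $u$ of the cube satisfying
\begin{equation}\label{eq:layer}
2/n\ \le\ q_n(u)-A_w(u)-\tau\ \le\ 3/n
\end{equation}
have volume at least $c\ell^m/(n\ell^2)$. Take a maximal family of such peaks whose closed balls $B(u,1/n)$ are disjoint. It has at least $c(n\ell)^m/(n\ell^2)$ members. The balls lie in $O=w+[-\ell,\ell]^m$, and the graph of $A_w+\tau$ over $O$ lies in $\X$.

Set $\phi_i=\varphi_i(\cdot,A_w(\cdot)+\tau)$ for $i=1,2$, and let $u$ belong to the family. For $|v|=1/n$, \eqref{eq:layer} and \eqref{eq:peak1} give
\[
A_w(u+v)+\tau\ \ge\ q_n(u)-\beta/n\ \ge\ q_n(u+v).
\]
Thus $\phi_1-\phi_2=0$ on $\partial B(u,1/n)$. Next, if $(u+v,t)\in\Cn$ with $|v|\le1/n$, then \eqref{eq:layer} and \eqref{eq:peak2} give $t-A_w(u)-\tau+\beta'|v|\ge1/n$. Thus
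\[
(\phi_1-\phi_2)(u)\ \ge\ d_{\Cn}\big(u,A_w(u)+\tau\big)\ \ge\ \frac1{(1+\beta')n}.
\]

\emph{Step 3: comparing volumes.} Replace $\phi_1,\phi_2$ by mollifications at a sufficiently small scale. By Step~2 and Lemma~\ref{lem:abp}, the integral of $\det\nabla^2\phi_2$ over each ball of the family is at least $c$. By Step~1 and $|\tau|\le C\ell^2$, the convex function $\phi_2$ is within $CL\ell^2$ of an affine function on $w+[-2\ell,2\ell]^m$. Hence $\nabla\phi_2(O)$ lies in a ball of radius $CL\ell$, and
\[
c\,\frac{(n\ell)^m}{n\ell^2}\ \le\ \int_O\det\nabla^2\phi_2\ =\ \operatorname{vol}\nabla\phi_2(O)\ \le\ C(L\ell)^m .
\]
Since $n\ell^2=n^{1/3}$, this reads $L\ge cn^{1-1/(3m)}$.
\end{proof}

The peaks also explain the tolerance in \eqref{eq:norm}. If the lower level has to return the quantile itself, the order $1/n$ of \cite{LMA} cannot be improved.

\begin{proposition}
W.h.p., every normalized lower level with $s(x)=Q_n(x)$ on $\X$ that satisfies \eqref{eq:eb} has $\delta\le C/n$.
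\end{proposition}

\begin{proof}
Let $u$ be a peak with $u\pm e_1/n\in U$. Set $x=(u,0)$, $x_\pm=(u\pm e_1/n,0)$ and $\bar s=(s(x_+)+s(x_-))/2$. By \eqref{eq:peak1}, $\bar s\le s(x)-3/n$. Joint convexity and \eqref{eq:eb} give
\[
\tfrac12\big(V(x_+)+V(x_-)\big)\ \ge\ G(x,\bar s)\ \ge\ V(x)+3\delta/n .
\]
So the slope of $V$ increases by at least $6\delta$ along $[x_-,x_+]$. By Lemma~\ref{lem:peaks} and Fubini's theorem, some line carries $cn$ disjoint such segments. As $V$ is convex and $1$-Lipschitz, the total increase along this line is at most $2$.
\end{proof}

\section{A lower level with the optimal exponent}\label{sec:upper}

We now prove the last inequality of Theorem~\ref{th:main}, working on the event of Lemma~\ref{lem:unif}. The main task is to find a convex function with slopes at most $n^{\gamma+\eps}$ and curvature at least $n$, in all directions, near the graph of $q_n$. Section~\ref{sec:cell} concentrates curvature from one scale to the next, Section~\ref{sec:iterate} iterates this step, and Section~\ref{sec:G} deduces the lower level.

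We first use the coordinates $(u,y)$ with $y=t-\bar q(u)$, in which the graph of $q_n$ over $U$ becomes $\Gamma=\{(u,Y(u)):u\in U\}$. Fix an integer $J$, to be chosen from $\eps$ and $d$ only. For $1\le j\le J$, set
\[
M=n^{2/(3J)},\qquad r_j=\ell M^{-j},\qquad h_j=\sqrt{r_j/n}=\ell^2M^{-j/2},
\]
so that $r_J=h_J=1/n$. We define cylinders and tubes by
\[
R_j=\{(u,y):\ |u|\le r_j,\ |y|\le h_j\},\qquad\cT_j=\Gamma+R_j .
\]
Let $1\le j<J$. By Lemma~\ref{lem:unif}(b), the points of $\Gamma+dR_{j+1}$ satisfy $|y-Y(u)|\lesssim h_{j+1}$. Moreover $h_{j+1}\ge\max(1/n,r_j^2)$ and $h_{j+1}\sqrt{nr_j}=r_jM^{-1/2}$. Lemma~\ref{lem:unif}(c) therefore gives, for every segment $\Sigma$ of length $r_j$ on which $y$ is constant,
\begin{equation}\label{eq:sparse}
\operatorname{length}\big(\Sigma\cap(\Gamma+dR_{j+1})\big)\ \lesssim\ M^{-1/2}\,r_j .
\end{equation}

\subsection{Concentrating curvature over one scale}\label{sec:cell}

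Fix a target index $j_*\in\{1,\dots,J\}$ and the cap $K=M^{3+j_*/(2m)}$. For a symmetric $m\times m$ matrix $H$, write $\widehat H=\diag(H,\ell^{-2})$. For $1\le j\le j_*$, define the sets of symmetric matrices
\[
\cH_j=\{H:\ 0\preceq H\preceq KI,\ \det H\ge M^{(j-1)/2}\},\qquad
\cM_j=\{A:\ A\succeq\widehat H\text{ for some }H\in\cH_j\}.
\]
Since $\det^{1/m}$ is concave on positive semidefinite matrices, $\cH_j$ is convex and compact. So $\cM_j$ is convex, closed, and stable under addition of positive semidefinite matrices.

The next lemma is the core of the construction. It gains a factor $M^{1/2}$ on the determinant and acts only on the eigenvalues that are close to the smallest one, so that the cap is preserved.

\begin{lemma}\label{lem:cell}
There is $\Lambda\lesssim1$ with the following property. For $1\le j<j_*$, $z\in\Gamma$ and $H\in\cH_j$, there is a smooth function $P$, supported in $z+2dR_j$, such that
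\[
\nabla^2P+\Lambda\widehat H\succeq0\ \text{ on }\R^d,\qquad
\nabla^2P+\Lambda\widehat H\in\cM_{j+1}\ \text{ on }(z+2R_j)\cap\cT_{j+1}.
\]
\end{lemma}

\begin{proof}
\emph{Adapted coordinates.} After scaling $H$ down, we may assume that $\det H=M^{(j-1)/2}$. Let $\kappa_1\le\dots\le\kappa_m$ be its eigenvalues, so that $\kappa_1\le M^{(j-1)/(2m)}$, and let $\kappa_d=\ell^{-2}$. Let $v_1,\dots,v_d$ be corresponding orthonormal eigenvectors of $\widehat H$, with $v_d$ in the $y$ direction. Set $s_i=r_j\sqrt{\kappa_1/\kappa_i}$. Then
\[
r_j=s_1\ge\dots\ge s_m\qquad\text{and}\qquad s_d\le r_j\,\ell\,M^{(j-1)/2}=h_{j+1}.
\]
Let $l\ge1$ be the number of indices $i\le m$ with $s_i>r_{j+1}$. For $i\le l$, we have $\kappa_i\le M^2\kappa_1$. In the coordinates $\zeta\mapsto z+\sum_is_i\zeta_iv_i$, the quadratic form $\widehat H$ becomes $\kappa_1r_j^2I$.

Tile the space by unit cubes in these coordinates. Consider a closed cube $B$ meeting $(z+2R_j)\cap\cT_{j+1}$, and translate $\zeta$ so that $B=[0,1]^d$. Let $E\subset[0,1]^l$ be the projection of $B\cap\cT_{j+1}$ on the first $l$ coordinates; it is compact. Setting the other coordinates to zero moves a point of $B$ by a vector of $mR_{j+1}$. Hence $E\times\{0\}$ lies in $\Gamma+dR_{j+1}$. Applying \eqref{eq:sparse} in the direction $v_1$, and then Fubini's theorem, we get $\operatorname{vol}E\lesssim M^{-1/2}$.

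\emph{A Monge--Amp\`ere equation.} Let $O\subset\R^l$ be a fixed closed ball containing $[-2,3]^l$. Choose a smooth function $\nu>0$ on $O$ with $\nu\ge M^{1/2}$ on $E$ and $\int_O\nu\lesssim1$. For any smooth positive $\nu$ on a closed ball, the problem
\[
\det\nabla^2\phi=\nu\ \text{ in }O,\qquad\phi=0\ \text{ on }\partial O
\]
has a convex solution that is smooth up to the boundary \cite{CNS}; for $l=1$ this is elementary. Lemma~\ref{lem:abp}, with $\phi_1=0$ and $\phi_2=\phi$, gives $|\phi|\lesssim1$. By convexity, $|\nabla\phi|\lesssim1$ on $[-1,2]^l$.

Fix a smooth function $\chi\ge0$, equal to $1$ near $[0,1]^d$ and supported in $(-1,2)^d$, and set
\[
P_B=\kappa_1r_j^2\,\chi(\zeta)\,\phi(\zeta_1,\dots,\zeta_l).
\]
The Hessian of $\chi\phi$ in $\zeta$ is the sum of $\chi\nabla^2\phi\succeq0$ and of terms of norm $\lesssim1$. So $\nabla^2P_B+\Lambda_0\widehat H\succeq0$ everywhere, for some $1\le\Lambda_0\lesssim1$ independent of $j,z,H$ and $B$.

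\emph{The gain.} At a point of $B\cap\cT_{j+1}$, let $N$ be the matrix $I+\nabla^2\phi$ with its eigenvalues truncated at $M^{1/2}$. If no eigenvalue is truncated, $\det N\ge\nu\ge M^{1/2}$. Otherwise one eigenvalue equals $M^{1/2}$ and the others are at least $1$, so again $\det N\ge M^{1/2}$. In the orthonormal basis $(v_i)$, and with $\Theta=\diag(\kappa_1,\dots,\kappa_l)$, we obtain
\[
\nabla^2P_B+\widehat H\ \succeq\ \widehat{H'},\qquad H'=\diag\big(\Theta^{1/2}N\Theta^{1/2},\kappa_{l+1},\dots,\kappa_m\big).
\]
Here $\det H'\ge M^{j/2}$, and the first block has norm at most $M^{5/2}\kappa_1\le K$. Thus $H'\in\cH_{j+1}$.

Finally, let $P$ be the sum of the $P_B$, and let $\Lambda=3^d\Lambda_0$. The support of $P$ lies in $z+(2+2\sqrt m)R_j\subset z+2dR_j$. Each point belongs to the support of at most $3^d$ functions $P_B$, and $\nabla^2P+\Lambda\widehat H$ dominates the sum of the corresponding matrices $\nabla^2P_B+\Lambda_0\widehat H$. These are all positive semidefinite, and on $(z+2R_j)\cap\cT_{j+1}$ one of them is in $\cM_{j+1}$.
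\end{proof}

\subsection{A convex function with large curvature near the boundary}\label{sec:iterate}

Lemma~\ref{lem:cell} gives no control on the oscillation of the new Hessian. None is needed, because $\cM_j$ is convex and we can average between two steps.

\begin{lemma}\label{lem:iterate}
For each $j_*\in\{1,\dots,J\}$, there is a smooth convex function $\Psi^{j_*}$ on $\R^d$, with Lipschitz constant $\lesssim1$, such that $\nabla^2\Psi^{j_*}\succeq M^{j_*/(2m)-3m}I$ on $\cT_{j_*}$.
\end{lemma}

\begin{proof}
For $j=1,\dots,j_*$, we construct a smooth convex function $\Psi_j$ with Lipschitz constant $\lesssim1$ and $\nabla^2\Psi_j\in\cM_j$ on $\cT_j$. With $\tau=\ell^2+\max_U|Y|\lesssim\ell^2$ and $C$ large, we start from
\[
\Psi_1(u,y)=C\sqrt{1+|u|^2}+3\ell^{-2}\tau\sqrt{\tau^2+y^2},
\]
which satisfies $\nabla^2\Psi_1\succeq\widehat I$ on $\cT_1$.

Given $\Psi_j$, let $\bar\Psi(x)$ be its average over $x+(2d+1)R_j$. For $z\in\Gamma$, the average of $\nabla^2\Psi_j$ over $z+R_j\subset\cT_j$ belongs to $\cM_j$, so it dominates $\widehat H_z$ for some $H_z\in\cH_j$. If $x\in z+2dR_j$, then $x+(2d+1)R_j$ contains $z+R_j$. Since $\Psi_j$ is convex, this yields
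\[
\nabla^2\bar\Psi\ \succeq\ (2d+1)^{-d}\,\widehat H_z\qquad\text{on }z+2dR_j .
\]
Let $\Gamma'$ be a maximal $1$-separated subset of $\Gamma$ for the norm with unit ball $R_j$. For $z\in\Gamma'$, the sets $z+2R_j$ cover $\cT_{j+1}$, and each point lies in at most $(4d+1)^d$ of the sets $z+2dR_j$. With $P_z$ given by Lemma~\ref{lem:cell} for $(z,H_z)$, set
\[
\Psi_{j+1}=(4d+1)^d(2d+1)^d\Lambda\,\bar\Psi+\sum_{z\in\Gamma'}P_z .
\]
Then $\nabla^2\Psi_{j+1}(x)$ dominates the sum of the matrices $\nabla^2P_z(x)+\Lambda\widehat H_z$ over those $z$ with $x\in z+2dR_j$. So $\Psi_{j+1}$ is convex, and its Hessian is in $\cM_{j+1}$ on $\cT_{j+1}$. A convex function on $\R^d$ that differs from an $L$-Lipschitz function by a bounded function is itself $L$-Lipschitz. Hence each step multiplies the Lipschitz bound by $C\Lambda$, and there are fewer than $J$ steps.

Take $\Psi^{j_*}=\Psi_{j_*}$. Every eigenvalue of a matrix of $\cH_{j_*}$ is at least
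\[
M^{(j_*-1)/2}K^{-(m-1)}\ \ge\ M^{j_*/(2m)-3m},
\]
and so is $\ell^{-2}=M^J$.
\end{proof}

We now add up the scales and return to the original coordinates.

\begin{lemma}\label{lem:barrier}
For every $\eps>0$, there is a $C^2$ function $\psi$ on $\X$, with Lipschitz constant $\lesssim n^{\gamma+\eps/2}$, such that
\[
\nabla^2\psi(x)\ \succeq\ \frac{I}{\max(1/n,|Q_n(x)|)}\qquad\text{for all }x\in\X .
\]
\end{lemma}

\begin{proof}
Choose $J$ such that $M^{3m+1}\le n^{\eps/2}$, and set
\[
\Psi(u,y)=n^\gamma M^{3m+1}\Big(|u|^2+y^2+\sum_{j=1}^J\Psi^{j}(u,y)\Big).
\]
Since $n^\gamma=nM^{-J/(2m)}$ and $1/h_j=nM^{-(J-j)/2}$, we have $n^\gamma M^{j/(2m)}\ge1/h_j$. So $\nabla^2\Psi\succeq(M/h_j)I$ on $\cT_j$. As $\gamma\ge2/3$, we also have $\nabla^2\Psi\succeq I/h_1$ everywhere. Using $h_{j+1}=M^{-1/2}h_j$ and $h_J=1/n$, we deduce that
\[
\nabla^2\Psi(u,y)\ \succeq\ \frac{I}{\max(1/n,|Y(u)-y|)}\qquad\text{for }u\in U .
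\]
For $y=t-\bar q(u)$, we have $Y(u)-y=Q_n(x)$. Let $D$ be the Jacobian of $x\mapsto(u,y)$; both $D$ and $D^{-1}$ have norm $\lesssim1$. The Hessian of $x\mapsto\Psi(u,t-\bar q(u))$ is
\[
D^\top(\nabla^2\Psi)D-(\partial_y\Psi)\diag(\nabla^2\bar q,0).
\]
On $\X$, the second term has norm at most some $\alpha\lesssim n^{\gamma+\eps/2}$. We take for $\psi$ the function $\Psi(u,t-\bar q(u))+\alpha|u|^2$, multiplied by $\max_\X|D^{-1}|^2$.
\end{proof}

\subsection{Construction of the lower level}\label{sec:G}

It remains to glue local DC decompositions of the quantile. Each of them involves few scenarios, and $\psi$ absorbs the loss of convexity due to the gluing.

\begin{proposition}\label{prop:upper}
For every $\eps>0$, we have $2/\delta_n\le n^{\gamma+\eps}$ w.h.p.
\end{proposition}

\begin{proof}
Let $\Lambda_1=1+\max_i|a_i|\lesssim1$. This is a Lipschitz constant for all the $g(\cdot,\xi_i)$, hence for $Q_n$. The function
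\[
\varrho(x)=\frac{\max(1/n,|Q_n(x)|)}{10\Lambda_1}
\]
is $\frac1{10}$-Lipschitz, and we use a Whitney partition of unity at this scale. Take a maximal family of points $x_i\in\X$ for which the balls $B(x_i,\varrho_i/8)$ are disjoint, where $\varrho_i=\varrho(x_i)$. The balls $B(x_i,\varrho_i/3)$ cover $\X$. On $B_i=B(x_i,\varrho_i)$ we have $|\varrho-\varrho_i|\le\varrho_i/10$, so the $B_i$ have bounded overlap. Normalizing bump functions gives smooth $\chi_i\ge0$ on $\X$, vanishing outside $B_i$, with
\[
\textstyle\sum_i\chi_i=1,\qquad|\nabla\chi_i|\le C/\varrho_i,\qquad|\nabla^2\chi_i|\le C/\varrho_i^2 .
\]

On each $B_i$, we claim that there are convex functions $\phi_{1,i},\phi_{2,i}$, with Lipschitz constants $\lesssim1$ and absolute values $\lesssim\varrho_i$, such that
\begin{equation}\label{eq:local}
|\phi_{1,i}-\phi_{2,i}-Q_n|\le\tfrac12|Q_n|\qquad\text{on }B_i .
\end{equation}
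If $|Q_n(x_i)|>1/n$, the constants $\phi_{1,i}=Q_n(x_i)$ and $\phi_{2,i}=0$ work. Otherwise $|Q_n|\le2/n$ on $B_i$. Call a scenario active if its function $g(\cdot,\xi_j)$ equals $Q_n$ somewhere on $B_i$. Such a function is at most $3/n$ in absolute value on $B_i$, and it vanishes somewhere in $B(x_i,3/n)$. By Lemma~\ref{lem:unif}(a), there are $\lesssim1$ active scenarios. Every other scenario stays strictly on one side of $Q_n$ throughout $B_i$. So, for some fixed $k'$, the function $Q_n$ is the $k'$-th largest active function on $B_i$. As in \cite{Wozabal,WJKB}, we take for $\phi_{1,i}$ the sum of the $k'$ largest active functions and for $\phi_{2,i}$ the sum of the $k'-1$ largest. This proves the claim.

For $\iota=1,2$, the product rule shows that, in the sense of distributions, the Hessian of $\sum_i\chi_i\phi_{\iota,i}$ is the sum of a positive semidefinite measure and of a matrix field of norm $\lesssim1/\varrho$. With $\psi$ from Lemma~\ref{lem:barrier}, there is therefore $\Lambda_2\lesssim1$ such that both functions
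\[
\varphi_\iota=\Lambda_2\psi+\sum_i\chi_i\phi_{\iota,i}
\]
are convex on $\X$. They have a common Lipschitz constant $L\lesssim n^{\gamma+\eps/2}$. Define
\[
G(x,s)=\frac1L\Big(\max\big(\varphi_1(x),\varphi_2(x)+s\big)-\frac s2\Big)
=\frac{\varphi_1(x)+\varphi_2(x)+|s-\varphi_1(x)+\varphi_2(x)|}{2L}.
\]
By the first expression, $G$ is jointly convex and $1$-Lipschitz in $x$. By the second, $S(x)=\{\varphi_1(x)-\varphi_2(x)\}$ and \eqref{eq:eb} holds with $\delta=1/(2L)$. Averaging \eqref{eq:local} with the weights $\chi_i$ gives \eqref{eq:norm}. Hence $2/\delta_n\le4L\le n^{\gamma+\eps}$.
\end{proof}

This lower level describes the sampled feasible set exactly, although it returns the quantile only up to a bounded factor. Its construction solves many Monge--Amp\`ere equations, and we make no claim about its computational cost. We also leave open whether the factor $n^\eps$ in Theorem~\ref{th:main} can be replaced by a constant.

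\appendix

\section{Proofs of the sampling estimates}\label{app}

\subsection{Preliminaries and flatness}

Let $F_n(x)=\frac1n\#\{i\le n:\ g(x,\xi_i)\le0\}$ and $\Delta_n=F_n-F$. Let $\cB\subset\R^d$ be a fixed ball, large enough to contain all the points considered below.

The hyperplane $\{g(\cdot,\xi)=0\}$ can meet $B(x,r)$ only if $|g(x,\xi)|\le(1+|a|)r$. It separates $x$ from $x'$ when $b$ lies in an interval of length $|t-t'-a^\top(u-u')|$. Integrating with \eqref{eq:density} in the first case, and over $|a|\le1$ with $\rho>0$ in the second, we get
\begin{equation}\label{eq:cross}
\Pb[\text{it meets }B(x,r)]\le Cr,\qquad\Pb[\text{it separates $x$ from $x'$}]\ge c|x-x'|\qquad(x,x'\in\cB).
\end{equation}

We use the following maximal inequality \cite[Th.~2.6.7 and 2.14.1]{VW}. For a measurable VC-subgraph class of functions with envelope $\bar f$, the expected supremum of the absolute difference between sample mean and expectation is at most $C(\E\bar f^2/n)^{1/2}$, where $C$ depends only on the VC index. Applied to half-spaces, it shows that
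\[
\Omega_n=\{\sup|\Delta_n|\le n^{-1/2}\log n\}
\]
holds w.h.p.

Almost surely, no $d+1$ of the $\xi_i$ lie on a hyperplane, so $0\le F_n(u,q_n(u))-p\le d/n$ for all $u$. Write $x_u=(u,q_n(u))$ and $p_u=F(x_u)$. Then $|p_u-p+\Delta_n(x_u)|\le d/n$. The true quantile $q(u,p')$ at level $p'$ is jointly $C^2$, and $q_n(u)=q(u,p_u)$. For $Z=q_n-q$, we thus have
\[
Z(u)-Z(u')=\big[q(u,p_u)-q(u,p_{u'})\big]+\big[q(u,p_{u'})-q(u,p)-q(u',p_{u'})+q(u',p)\big].
\]
It follows that, on $\Omega_n$ and for $u,u'\in[-2,3]^m$,
\begin{equation}\label{eq:inv}
|Z(u)|\le\frac{C\log n}{\sqrt n},\qquad
|Z(u)-Z(u')|\le C\Big(|\Delta_n(x_u)-\Delta_n(x_{u'})|+\frac{|u-u'|\log n}{\sqrt n}+\frac1n\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $\bar x=(w,q(w))$. On $\Omega_n$, the points $x_u$ with $|u-w|\le3m\ell$ lie in a deterministic ball $B=B(\bar x,C\ell)$. By \eqref{eq:inv} and a Taylor expansion of $q$,
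\[
\omega(w)\le C\ell^2+C\sup_{x\in B}|\Delta_n(x)-\Delta_n(\bar x)| .
\]
The functions $\mathbf 1_{g(x,\cdot)\le0}-\mathbf 1_{g(\bar x,\cdot)\le0}$, $x\in B$, form a VC-subgraph class of bounded index. By \eqref{eq:cross}, it has an envelope with $\E\bar f^2\le C\ell$. So the supremum has expectation at most $C\sqrt{\ell/n}=C\ell^2$.
\end{proof}

\subsection{Density of peaks}

\begin{proof}[Proof of Lemma~\ref{lem:peaks}]
\emph{A configuration that forces a peak.} Fix $u\in U$ and write $z(\xi)=a^\top u+b-q_n(u)$. Almost surely, exactly one sample point has $z=0$; we call it the pivot of $u$. Define the window $\cW=\{\xi:\ |z|\le(\beta+|a|)/n\}$ and its $2m+1$ disjoint subsets
\[
\cW_0=\{-1/n<z<0,\ |a|<1\},\qquad\cW_{\pm j}=\{0<z<1/n,\ |a\mp(\beta'-1)e_j|<1\}.
\]
Let $E_n(u)$ be the event that, apart from the pivot, $\cW$ contains exactly one sample point in $\cW_0$, two in each $\cW_{\pm j}$, and no other. On this event, exactly $k-2$ sample points have $z<-(\beta+|a|)/n$; call them low.

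The difference $q_n(u+v)-q_n(u)$ is the $k$-th smallest of the numbers $z(\xi_i)+a_i^\top v$. For $|v|\le1/n$, only the low points and the pivot can give a number below $-1/n-\beta'|v|$. This proves \eqref{eq:peak2}. For $|v|=1/n$, choose $j$ and a sign with $\pm e_j^\top v\le-1/(n\sqrt m)$. The low points and the two points of $\cW_{\pm j}$ all give numbers at most $-\beta/n$. This proves \eqref{eq:peak1}. So $u$ is a peak on $E_n(u)$.

It now suffices to find a function $\vartheta>0$ on $U$ such that
\begin{equation}\label{eq:two}
\Pb[E_n(u)]\to\vartheta(u),\qquad\Pb[E_n(u)\cap E_n(u')]\to\vartheta(u)\vartheta(u')\qquad\text{for }u\ne u'.
\end{equation}
Indeed, by dominated convergence, the volume of $\{u:E_n(u)\text{ holds}\}$ then tends to $\int_U\vartheta>0$ in $L^2$.

\emph{The two pivots do not interfere.} Fix $u\ne u'$, and mark with a prime the objects attached to $u'$. Almost surely, $q_n(u)\to q(u)$ and $q_n(u')\to q(u')$. Given all the numbers $a_i^\top u'+b_i$, the component $a$ of the pivot of $u'$ has a density proportional to $\rho(a,q_n(u')-a^\top u')$. It therefore converges in law to a random vector with a density. This pivot lies in $\cW$ only if
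\[
|a^\top(u-u')+q_n(u')-q_n(u)|\le(\beta+|a|)/n .
\]
The left side converges in law to a variable with no atom at $0$, and the right side tends to $0$ in probability. So this event has vanishing probability, and likewise with $u$ and $u'$ exchanged. We may thus ignore both pivots in both events of \eqref{eq:two}.

\emph{Poisson limit.} The nonparallel hyperplanes $\{z=0\}$ and $\{z'=0\}$ cut $\R^d$ into four wedges. Condition on the indices and values of the pivots, and on the wedge containing each other sample point. These data determine the ranks of the pivots. So, conditionally, the other points are independent, and each follows the law $\mathsf P$ of $\xi$ conditioned on its wedge.

Almost surely, the $\mathsf P$-measure of each wedge tends to a positive limit. By the uniform law of large numbers over wedges, the fraction of sample points in it has the same limit. Hence the conditional expected number of non-pivot points in a set $A$ is $(1+o(1))\,n\mathsf P(A)$, uniformly in $A$. By \eqref{eq:density} and dominated convergence,
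\[
n\mathsf P(\cW)\to\int2(\beta+|a|)\,\rho\big(a,q(u)-a^\top u\big)\,da<\infty .
\]
In the same way, $n\mathsf P(\cW_0)$ and the $n\mathsf P(\cW_{\pm j})$ have positive limits that depend only on $u$. Moreover $n\mathsf P(\cW\cap\cW')\to0$, because for almost every $a$ the two corresponding intervals of values of $b$ are eventually disjoint.

By the Poisson limit theorem for independent rare events, the counts in $\cW_0$, in the $\cW_{\pm j}$, in the rest of $\cW$, and in the corresponding subsets of $\cW'$ converge conditionally to independent Poisson variables. Their means are deterministic, so taking expectations gives \eqref{eq:two}.
\end{proof}

\subsection{Uniform estimates}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
Let $\mathcal G$ be the grid $(4dn)^{-1}\mathbb Z^d\cap\cB$. It has polynomially many points.

(a) The tail bound in \eqref{eq:density} gives $\max_i|a_i|\le C\log n$ w.h.p. By \eqref{eq:cross}, the number of hyperplanes meeting a given ball of radius $4/n$ is binomial with bounded mean. Chernoff's bound and a union bound over $\mathcal G$ prove (a), in fact for all centres in $\cB$. In particular, moving a point by at most $3/n$ changes $nF_n$ by $\lesssim1$.

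(b) Bernstein's inequality, \eqref{eq:cross} and a union bound give, w.h.p.,
\[
|\Delta_n(x)-\Delta_n(x')|\lesssim\sqrt{|x-x'|/n}+1/n
\]
for all $x,x'\in\mathcal G$. By (a), this extends to $\cB$. As $q_n$ has Lipschitz constant $\lesssim1$, \eqref{eq:inv} gives $|Z(u)-Z(u')|\lesssim\sqrt{|u-u'|/n}$ when $|u-u'|\ge1/n$. For closer points, the Lipschitz bound gives the same estimate.

Let $\bar Z$ be a mollification of $Z$ at scale $\ell$. Since $\sqrt{\ell/n}=\ell^2$, we have on $[-1,2]^m$
\[
|Z-\bar Z|\lesssim\ell^2,\qquad|\nabla\bar Z|\lesssim\ell,\qquad|\nabla^2\bar Z|\lesssim1 .
\]
Take $\bar q=q+\bar Z$ and $Y=Z-\bar Z$. For $r=|u-u'|\le\ell$, the bound on the increments of $Y$ follows from $\ell r\le\sqrt{r/n}$. For $r\ge\ell$, it follows from $|Y|\lesssim\ell^2$.

(c) We first show that, w.h.p., for every segment $\Sigma'\subset\cB$ of length $r\ge1/n$ and every $\kappa\ge1$,
\begin{equation}\label{eq:loctime}
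\operatorname{length}\{x\in\Sigma':\ |nF_n(x)-k|\le\kappa\}\ \lesssim\ \kappa\sqrt{r/n}.
\end{equation}
We use Kac's moment method. Fix a segment of length $r$ with distinct endpoints in $\mathcal G$, and replace the sample by a Poisson sample of mean size $n$. Let $N(s)$ be the number of satisfied scenarios at arclength $s$. A hyperplane crosses the segment at most once, so $N$ has independent increments. By \eqref{eq:cross}, for $s<s'$, the increment $N(s')-N(s)$ is a difference of independent Poisson variables whose means add up to at least $cn(s'-s)$. It therefore takes any given value with probability at most $C(n(s'-s))^{-1/2}$. For an integer $j$, let $\tau_j$ be the length of $\{s:N(s)-N(0)=j\}$. With $s_0=0$, its moments satisfy
\[
\E\tau_j^{\,i}\ \le\ i!\int_{0<s_1<\dots<s_i<r}\ \prod_{l=1}^i\frac{C}{\sqrt{n(s_l-s_{l-1})}}\ ds\ \le\ i!\,\big(2C\sqrt{r/n}\big)^i .
\]
Hence $\tau_j\le(\log n)^2\sqrt{r/n}$, except with probability $2e^{-c(\log n)^2}$. Conditioning the sample size to equal $n$ multiplies this probability by at most $C\sqrt n$. A union bound over the endpoints and over $|j|\le n$ proves \eqref{eq:loctime} for these segments. For a general segment, round the endpoints to $\mathcal G$. This changes the length by a factor at most $2$ and, by (a), changes $nF_n$ at corresponding points by $\lesssim1$. So \eqref{eq:loctime} holds in general.

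Now let $\Sigma,y,h$ be as in (c). We may assume that $h\le\sqrt{r/n}$, since the claim is trivial otherwise; then $1/n\le r\le\ell$. We may also assume that the set to be measured contains a point $u_0$. Let
\[
A(u)=y+\bar q(u_0)+\nabla\bar q(u_0)^\top(u-u_0).
\]
The graph of $A$ over $\Sigma$ is a segment of $\cB$, whose length is at least $r$ and $\lesssim r$. If $u\in\Sigma$ and $|Y(u)-y|\le h$, then $|q_n(u)-A(u)|\lesssim h+r^2\le2h$ by (b). The vertical segment from $(u,A(u))$ to $x_u$ is then covered by $\lesssim nh$ balls of radius $1/n$. By (a), we get $|nF_n(u,A(u))-k|\lesssim nh$. Applying \eqref{eq:loctime} gives (c).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BGH} M.-C. Brandenburg, M. Grillo, and C. Hertrich. Decomposition polyhedra of piecewise linear functions. arXiv:2410.04907.

\bibitem{CNS} L. Caffarelli, L. Nirenberg, and J. Spruck. The Dirichlet problem for nonlinear second-order elliptic equations I. Monge--Amp\`ere equation. \emph{Communications on Pure and Applied Mathematics}, 37:369--402, 1984.

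\bibitem{Cohen} A. Cohen. Fractal uncertainty in higher dimensions. arXiv:2305.05022.

\bibitem{CLP} Y. Cui, J. Liu, and J.-S. Pang. Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175.

\bibitem{DT} G. De Philippis and R. Tione. On singular strictly convex solutions to the Monge--Amp\`ere equation. arXiv:2311.08848.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2nd edition, 1983.

\bibitem{KP} J. Kim and D. Pollard. Cube root asymptotics. \emph{Annals of Statistics}, 18:191--219, 1990.

\bibitem{LMA} Y. Laguel, J. Malick, and W. van Ackooij. Chance constrained problems: a bilevel convex optimization perspective. arXiv:2103.10832.

\bibitem{LJJ} Z. Li, N. Jiang, and R. Jiang. Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129.

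\bibitem{Mooney} C. Mooney. Partial regularity for singular solutions to the Monge--Amp\`ere equation. arXiv:1304.2706.

\bibitem{PZ} D. Pokorn\'y and L. Zaj\'{\i}\v{c}ek. On sets in $\R^d$ with DC distance function. arXiv:1904.12223.

\bibitem{Prekopa} A. Pr\'ekopa. \emph{Stochastic Programming}. Kluwer, 1995.

\bibitem{RU} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2:21--42, 2000.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{WJKB} P. Wang, R. Jiang, Q. Kong, and L. Balzano. A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423.

\bibitem{Wozabal} D. Wozabal. Value-at-risk optimization using the difference of convex algorithm. \emph{OR Spectrum}, 34:861--883, 2012.

\bibitem{YZZ} J. J. Ye, D. Zhu, and Q. J. Zhu. Exact penalization and necessary optimality conditions for generalized bilevel programming problems. \emph{SIAM Journal on Optimization}, 7:481--507, 1997.

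\end{thebibliography}
\end{document}
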